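# Adaptive Path Planning: The Cost of Approximately Realizing the Randomized Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen's randomized model of adaptive path planning treats the answers of a local planner as independent coin flips, and Chen cautioned that it might have no physical realization. We study this question for a point robot, a straight-line local planner, and uniformly sampled configurations. Fix a success probability strictly between 0 and 1 and a small error in total variation. We construct a distribution of planar polygonal rooms, each with $\exp(O(N^7\ln N))$ corners, in which the answers on all pairs of $N$ samples are within that error of independent coin flips. We prove that every distribution of planar polygonal environments with this property needs $\exp(\Omega(\sqrt{N/\ln N}))$ corners. For a fixed number of samples we obtain a sharp bound in every dimension $d\ge2$: imitating the model in all subcubes of the unit cube down to side $\delta$ takes $2^{\Theta(1/\delta)}$ convex walls. The lower bounds come from a geometric result of separate interest. If a constant fraction of the pairs in a polygon with holes and $c$ corners see each other, then 99% of the pairs see each other in some rectangle of relative area $\Omega(1/\ln^2 c)$.

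## 1 Introduction

A path planner can be made faster by remembering its earlier solutions. Chen [5] analyzed such a scheme under two models. The pessimistic model assumes that the configuration space is covered by a few well-connected pieces. The randomized model assumes that the local planner succeeds on each new pair of configurations independently, with a fixed probability. The second model gives simpler formulas, and it is the one Chen compared with experiments. It is meant to describe an average over a class of environments, but Chen exhibited no such class and remarked that the model might not be physically realizable.

There is good reason for doubt. Every part of a collision-free segment is collision-free, so short motions ought to succeed more often than long ones, and nearby configurations ought to form well-connected clusters. If geometry always forced such clusters, one could hope to exploit them and improve on the predictions of the model.

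We show that, for straight-line motion and uniform samples, geometry forces clusters only at a scale that shrinks logarithmically with the complexity of the environment. First, we build planar rooms whose obstacles act as filters. They pass almost all segments in certain directions and stop almost all segments in the others. With the directions chosen at random, these rooms imitate the model to any accuracy on any prescribed number of samples. Second, we prove that every planar environment with $c$ walls and a constant fraction of visible pairs has a nearly obstacle-free region of relative area $\Omega(1/\ln^2c)$. So the number of samples on which planar environments with $c$ corners can imitate the model lies between two fixed powers of $\ln c$.

Our two powers differ. When the number of samples is fixed and the range of length scales varies instead, the bounds on $\ln c$ match up to a constant factor. Finally, we run Chen's algorithm in our rooms with a suitable slow planner. Over any prescribed training period it follows the learning curve of the model, up to an arbitrarily small error.

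## 2 Related Work

The algorithm and the randomized model are from [5]. Later analyses of roadmap planners work from geometric hypotheses, such as large visibility regions [12], expansiveness [11], or clearance [18]. Cliques in sampled visibility graphs are used to decompose configuration spaces in [19]. Every graph is the visibility graph of suitably placed points among polynomially many simple obstacles [1]. In our setting the obstacles are fixed before the points are drawn, and this makes the cost superpolynomial.

The closest work to our lower bound concerns the Beer index, the probability $p$ that two uniform points of a region see each other. Cabello et al. [3] related it to the largest convex subset of a simple polygon. Balko et al. [2] proved that a simple polygon has a convex subset of relative area at least $p/180$, and observed that no such bound survives when holes are allowed. With holes and $c$ corners, triangulation gives a convex piece of relative area $\Omega(1/c)$. A grid of tiny holes shows that exactly convex pieces can be polynomially small even when $p$ is near 1. Theorem 6 obtains $\Omega(1/\ln^2c)$ for constant $p$ by tolerating a small fraction of blocked pairs. We know of no earlier bound of this kind.

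Several of our tools come from geometric measure theory. Sets with prescribed shadows go back to Davies [9] and Falconer [10]; see [4] for a recent account of the Venetian blind construction. Lemma 1 is a variant of the digit-expansion constructions of Sawyer [17] and Keich [13]. Theorem 4 adapts Frostman's lemma and the energy method for projections, as used by Mattila [14]. Lemma 5 uses a crossing count in the spirit of Córdoba [8], and its conclusion resembles Christ's description of quasiextremals [6]. We prove the versions we need.

## 3 Geometric Framework

Chen's algorithm **Adapt** keeps a set of markers, initially just the home configuration. Given a goal $w$, its routine **Fast** calls the local planner $\mathsf{fast}(v,w)$ on the markers $v$, in an order chosen by a heuristic $h$, until a call succeeds. If all calls fail, a planner $\mathsf{slow}$ is asked for a path from the first marker to $w$. It succeeds with probability $\sigma$, and then $\lambda$ new markers from its path are stored.

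In the randomized model $\mathcal M_r$, the number $\lambda$ is an independent random variable, and $\mathsf{fast}$ succeeds on each new pair independently with probability $\mu$ (written $\bar\mu$ in [5]). On $N$ configurations, the successes of $\mathsf{fast}$ therefore form the Erdős–Rényi graph $G(N,\mu)$. We compare this graph with the one produced by actual obstacles.

**Definition 1** *An* environment *is a nonempty bounded open set $S\subset\mathbb R^d$, $d\ge2$, with $\mathsf{fast}(u,w)=1$ iff the segment $[u,w]$ lies in $S$.*

1. *$S$ has at most $c$* walls *if its boundary is covered by $c$ closed convex sets, each disjoint from $S$.*
2. *$S$ is a* room *if it is the open unit square with finitely many pairwise disjoint closed rectangles, all lying inside it, removed.*

A polygon with holes and $c$ corners has at most $c$ walls, namely its edges. Every room is connected. A *random environment* is drawn from a distribution on environments before any configurations are sampled.

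**Definition 2** *For a region $P$ of finite positive volume $|P|$, let $G_N(S,P)$ be the graph of successes of $\mathsf{fast}$ on $N$ independent uniform points of $P$. Let $\operatorname{vis}(P)$ be the probability that $\mathsf{fast}$ succeeds on two such points. We call $P$* $\varepsilon$-clear *if $\operatorname{vis}(P)\ge1-\varepsilon$.*

We do not require $P\subset S$; a point outside $S$ sees nothing. Two distributions are *within $\varepsilon$* if their total variation distance is at most $\varepsilon$. Throughout, $0<\mu<1$, and squares and cubes are axis-parallel. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

## 4 Realizability Analysis

We first construct rooms that imitate $\mathcal M_r$. We then show that simpler environments have clear regions that give them away. Finally, we combine the two arguments into a sharp bound.

### 4.1 Construction

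The building block is a Venetian blind. It replaces a segment by many small slats that retain its shadow in one range of directions and cast almost no shadow in another.

**Lemma 1** *Let $a_-<a_+$, $0<\Delta\le1/4$, and $k=\lceil(\operatorname{arsinh}a_+-\operatorname{arsinh}a_-)/\Delta\rceil$. Let $E$ be the segment from $(0,0)$ to $(1,a_-)$, and let $A=\max(|a_-|,|a_+|)$. There is a union $\Gamma\subset[0,1]\times[-A,A]$ of $2^k$ closed segments such that*

1. *every line of slope $a\le a_-$ that meets $E$ also meets $\Gamma$;*
2. *for $a_-\le a\le a_+$, the orthogonal projection of $\Gamma$ along the direction of slope $a$ has measure at most $6\Delta$.*

**Proof** Let $\theta_0,\dots,\theta_k$ be equally spaced from $\operatorname{arsinh}a_-$ to $\operatorname{arsinh}a_+$. Put $a_j=\sinh\theta_j$ for $j\le k$, and $a_j=a_+$ for $j>k$. For $x\in[0,1)$ with binary digits $x_1,x_2,\dots$ (terminating when possible), define
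$$\psi(x)=\sum_{j\ge1}a_jx_j2^{-j}.$$
This function is affine on each dyadic interval of length $2^{-k}$. Let $\Gamma$ be the closure of its graph. The intercepts of the lines of slope $a$ that meet $\Gamma$ form the closure of the range of
$$\varphi(x)=\psi(x)-ax=\sum_{j\ge1}(a_j-a)x_j2^{-j}.$$

(1) Each jump of $\varphi$ equals $a_j2^{-j}-\sum_{i>j}a_i2^{-i}\le0$ for some $j$. Also $\varphi(0)=0$ and $\varphi(1^-)\ge a_--a$. Since $\varphi$ never jumps upward, the closure of its range contains $[0,a_--a]$. These are the intercepts of the lines of slope $a$ that meet $E$.

(2) Write $a=\sinh\theta$ with $\theta_{j-1}\le\theta\le\theta_j$. For $i\ge1$,
$$0\le a_{j-1+i}-a\le\sinh(\theta+i\Delta)-\sinh\theta\le i\Delta e^{i\Delta}\cosh\theta.$$
Once the first $j-1$ digits are fixed, $\varphi$ is therefore confined to an interval of length
$$2^{-(j-1)}\Delta\cosh\theta\sum_{i\ge1}i(e^\Delta/2)^i\le2^{-(j-1)}\,6\Delta\cosh\theta,$$
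where we used $e^\Delta/2<2/3$. So the intercepts have measure at most $6\Delta\cosh\theta$. Dividing by $\sqrt{1+a^2}=\cosh\theta$ gives the measure of the projection. ∎

We identify directions modulo $\pi$ and split them into $\Lambda$ equal *sectors*. If $u$ is any point of a square, $w$ is uniform in that square, and $\Theta$ is a set of directions, then
$$\Pr[\text{the direction of }w-u\text{ lies in }\Theta]\le|\Theta|.\tag{1}$$
This follows in polar coordinates about $u$, because no chord is longer than $\sqrt2$ times the side.

The next lemma assembles blinds into a room where the success of $\mathsf{fast}$ depends almost entirely on direction.

**Lemma 2** *Let $\Lambda\ge4$ and $0<\gamma,\delta\le1$, and let $B$ be any union of sectors. There is a room with obstacles of total area at most $\gamma$ and with at most*
$$\exp\!\big(C\,\delta^{-1}\Lambda\gamma^{-3/2}\ln(\Lambda/\gamma)\big)\tag{2}$$
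*corners, $C$ absolute, that has the following property. Let $u,w$ be independent and uniform in any square $q\subset[0,1]^2$ of side at least $\delta$. Then, with probability at least $1-\gamma$, we have $\mathsf{fast}(u,w)=0$ iff the direction of $w-u$ lies in $B$.*

**Proof** With a large absolute constant $C_0$, put
$$\omega=\frac\pi\Lambda,\qquad\beta=\frac{8\Lambda}\gamma,\qquad\rho=\frac{\delta\sqrt\gamma}{15},\qquad s=\frac\rho{3\beta},\qquad\Delta=\frac{\gamma\rho}{C_0\Lambda}.$$

*The obstacles.* Let $I\subset B$ be a sector, and let $e$ be a unit vector bisecting it. Along each line $L_j=\{x:x\cdot e=j\rho\}$, $j\in\mathbb Z$, that meets the unit square, draw a zigzag. Its edges have length $s$ and are alternately parallel to the two boundary directions of $I$. Each edge advances $s\sin(\omega/2)$ along $L_j$, and the zigzag stays within $s$ of $L_j$. Make it just long enough that its projection on $L_j$ covers that of the square.

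For each edge $E$, choose coordinates by a similarity, possibly a reflecting one, so that $E$ runs from $(0,0)$ to $(1,-\cot\omega)$ and the other boundary direction of $I$ is vertical. The unit of these coordinates has true length $s\sin\omega$, and the interior of $I$ consists of the slopes below $-\cot\omega$.

Replace $E$ by the blind of Lemma 1 with $a_-=-\cot\omega$ and $a_+=\beta$. Since $\cot\omega\le\beta$, the blind lies within $2s\beta$ of an end of $E$. It thus lies within $\rho$ of $L_j$ and of every point of $E$. Let $O$ be the union of all the blinds, over all sectors in $B$.

*Exceptional pairs.* Let $q$ have side $\ell\ge\delta$. The probability that $|u-w|<4\rho$ is at most $16\pi\rho^2/\delta^2\le\gamma/4$. By (1), the probability that the direction is within $1/\beta$ of a sector boundary is at most $2\Lambda/\beta=\gamma/4$. Discard both kinds of pairs.

*Directions in $B$.* Suppose the direction lies in $I\subset B$. The segment $[u,w]$ extends at least $4\rho\cos(\pi/8)>3\rho$ along $e$, so it crosses an entire band $|x\cdot e-j\rho|\le\rho$. Hence it meets an edge of the zigzag in that band. By Lemma 1, its supporting line meets the blind of that edge. The meeting point is in the band, and so lies on $[u,w]$.

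*Directions outside $B$.* Such a direction, if not discarded, has slope in $[a_-,a_+]$ in the coordinates of every blind. Measure lines by $dL=d\theta\,dy$, where $\theta\in[0,\pi)$ is the direction and $y$ is the signed offset. By Lemma 1, the lines with these directions that meet a given blind have measure at most $6\pi\Delta s\sin\omega$.

A blind meeting $q$ comes from an edge inside the disc of radius $2\ell$ concentric with $q$. This disc meets $O(\Lambda\ell/\rho)$ zigzags and contains at most $4\ell/(s\sin(\omega/2))$ edges of each. So the lines in question that meet $O\cap q$ have measure $O(\Lambda\Delta\ell^2/\rho)$.

If $t,t'$ are the positions of $u,w$ on their line, then $du\,dw=|t-t'|\,dt\,dt'\,dL$ [16]. The line through $u$ and $w$ therefore has density $\chi^3/(3\ell^4)<1/\ell$, where $\chi\le\sqrt2\,\ell$ is the length of its chord in $q$. The probability of an unwanted collision is thus $O(\Lambda\Delta/\rho)$, which is at most $\gamma/4$ for large $C_0$.

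*Making a room.* The set $O$ consists of $M=O(2^k\Lambda^2/(\rho s))$ segments, where $k=O(\Delta^{-1}\ln\beta)$. Clip them to the unit square and cut them at all crossings and endpoints, obtaining $O(M^2)$ pieces with disjoint interiors. Shorten each piece slightly at both ends, and thicken the results into disjoint rectangles.

Almost every segment in the open square either has positive distance from $O$ or crosses a piece at an interior point. By dominated convergence, a small enough modification changes the outcome only on a set of pairs of measure at most $\gamma\delta^4/4$. This adds at most $\gamma/4$ to the error in every $q$. We can also make the total area at most $\gamma$. The room has $O(M^2)$ corners, which gives (2). ∎

We now choose the filter at random. Let $H_N(B)$ be the graph on $N$ independent uniform points of a square in which two points are joined when their direction is outside $B$. Its distribution is the same for all squares. Put each sector into $B$ independently with probability $1-\mu$.

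Of two distinct pairs of sample points, each contains a point that the other does not. By (1), they share a sector with probability at most $\pi/\Lambda$. Hence
$$\Pr[\text{some two pairs share a sector}]\le\frac{N^4}8\cdot\frac\pi\Lambda\le\frac{N^4}{2\Lambda}.\tag{3}$$
Given any positions for which no two pairs share a sector, $H_N(B)$ is exactly $G(N,\mu)$. This yields an imitation that deceives even an observer who knows the coordinates of the samples.

**Theorem 3** *For $N\ge2$ and $0<\varepsilon\le1/2$, there is a random room $S$, always having at most*
$$\exp\!\big(C\varepsilon^{-5/2}N^7\ln(N/\varepsilon)\big)$$
*corners, $C$ absolute, with the following property. The joint distribution of $N$ independent uniform points of $S$ and their graph $G_N(S,S)$ is within $\varepsilon$ of that of $N$ independent uniform points of the unit square together with an independent copy of $G(N,\mu)$.*

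**Proof** Choose $B$ at random as above, and apply Lemma 2 with $\delta=1$, $\Lambda=\lceil N^4/\varepsilon\rceil$ and $\gamma=\varepsilon/(2N^2)$. Sample from $S$ by drawing uniform points of the square and redrawing those that land in an obstacle. The probability that some point is redrawn, or that some pair of the original points disagrees with $H_N(B)$, is at most $\big(N+\binom N2\big)\gamma\le\varepsilon/2$. By (3), shared sectors contribute at most another $\varepsilon/2$. ∎

### 4.2 Lower Bound

The rooms above are nearly transparent in some directions over long distances, yet opaque in others over short distances. The following theorem says that the ratio of these distances can be at most logarithmic in the number of walls.

**Theorem 4** *Let $S\subset\mathbb R^d$ have at most $c$ walls, let $Q=[0,1]^d$, and suppose $\operatorname{vis}(Q)\ge b>0$. For every $0<\varepsilon<1$, the cube $Q$ contains an $\varepsilon$-clear cube of side at least*
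$$\frac{\kappa\,\varepsilon b}{\ln(2c/b)},$$
*where $\kappa$ depends only on $d$.*

**Proof** Constants in this proof depend only on $d$. Let $J$ be the least positive integer with $d\,2^{d+1}c\,2^{-J}\le b/2$, so that $J=O(\ln(2c/b))$. Let $\delta\le1$ be a power of two, and suppose that no dyadic cube of side $\delta$ in $Q$ is $\varepsilon$-clear. It suffices to prove
$$b\le C\delta J/\varepsilon,\tag{4}$$
since we may then take the largest $\delta$ that violates (4).

Put $\eta=2^{-J}\delta$. Call a closed dyadic cube of side $\eta$ in $Q$ a *pixel*, and call it *dirty* if it is not contained in $S$.

*Step 1: many segments avoid all dirty pixels.* If a segment in $S$ meets a dirty pixel, that pixel contains a boundary point of $S$. So for some wall $W$, the segment meets $W+[-\eta,\eta]^d$ but misses $W$.

Fix $W$ and $z\in[-1,1]^d$. The points $u$ for which $[u,u+z]$ meets $W$ form a convex set $K$. Thickening $W$ replaces $K$ by $K+[-\eta,\eta]^d$. Thickening a convex set along one axis adds length at most $2\eta$ on each line parallel to that axis. Doing this for each axis in turn adds volume at most $2d\eta$ within $Q$.

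Integrating over $z$ and summing over the walls, we lose pairs of measure at most $d\,2^{d+1}c\eta\le b/2$. Thus the pairs in $Q^2$ whose segment avoids every dirty pixel have measure at least $b/2$.

*Step 2: a well-spread density on the dirty pixels.* Fix a dyadic cube $q$ of side $\delta$. Its blocked pairs have measure more than $\varepsilon\delta^{2d}$, and each blocked segment meets a dirty pixel of $q$. The pairs in $q^2$ whose segment meets a given cube of side $r\le\delta$ have measure at most $(2\delta)^d(d+1)\delta r^{d-1}$, as one sees by fixing $z=w-u$. So every cover of the dirty pixels of $q$ by dyadic subcubes of sides $r_i$ satisfies
$$\sum_ir_i^{d-1}\ge\varepsilon\delta^{d-1}/C.$$

Consider the tree of dyadic subcubes of $q$, down to the pixels. Give a node of side $r$ the capacity $r^{d-1}$. By the max-flow min-cut theorem, there is a flow of value at least $\varepsilon\delta^{d-1}/C$ from the root to the dirty pixels. Rescale it to have value $\delta^d$, and spread the amount reaching each pixel uniformly over that pixel.

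Doing this in every $q$ gives a function $g\ge0$ on $Q$. It vanishes off the dirty pixels, has mean 1 on each dyadic cube of side $\delta$, and satisfies
$$\int_{q'}g\le C(\delta/\varepsilon)\,r^{d-1}\quad\text{for dyadic }q'\text{ of side }r\in[\eta,\delta].\tag{5}$$

*Step 3: averaging along segments.* Extend $g$ periodically and put $f=g-1$. Along almost every segment from Step 1, $f$ is identically $-1$. Write $\operatorname{sinc}x=(\sin x)/x$. Parseval's identity gives
$$\frac b2\le\int_{[-1,1]^d}\int_Q\Big(\int_0^1f(u+tz)\,dt\Big)^2du\,dz=\sum_{\xi\in\mathbb Z^d\setminus\{0\}}|\hat f(\xi)|^2\int_{[-1,1]^d}\operatorname{sinc}^2(\pi\xi\cdot z)\,dz.$$
The last integral is at most $2^{d-1}/\|\xi\|_\infty$, by integrating first in the coordinate where $|\xi_i|$ is largest.

Let $f_r(x)$ be the mean of $f$ on $x+[0,r]^d$, and define $g_r$ likewise. For each $\xi\ne0$, some $r\in\{\frac12,\frac14,\dots\}$ satisfies $\frac14<r\|\xi\|_\infty\le\frac12$. For that $r$ we have $|\hat f_r(\xi)|\ge(2/\pi)^d|\hat f(\xi)|$. Consequently,
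$$b\le C\sum_{r\in\{1/2,1/4,\dots\}}r\,\|f_r\|_2^2.\tag{6}$$

*Step 4: summing the scales.* Suppose $r>\delta$. The dyadic $\delta$-cubes contained in $x+[0,r]^d$ contribute zero to the integral of $f$. Only $O((r/\delta)^{d-1})$ others meet it, and each has $\int|f|\le2\delta^d$. So $|f_r|\le C\delta/r$, and these scales contribute $O(\delta)$ to (6).

Suppose $r\le\delta$. By (5), and because $g$ is constant on each pixel, $g_r\le C\delta/(\varepsilon\max(r,\eta))$. Since $g_r\ge0$ has mean 1,
$$\|f_r\|_2^2\le\|g_r\|_2^2\le\|g_r\|_\infty.$$
Each of the $J+1$ scales in $[\eta,\delta]$ therefore contributes $O(\delta/\varepsilon)$. The scales below $\eta$ contribute $O(\delta/\varepsilon)$ in total. This proves (4). ∎

A general environment may be long and branching, so that $\operatorname{vis}(S)$ is large while every bounding box has tiny visibility. In the plane we can always pass to a suitable rectangle.

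**Lemma 5** *If $S\subset\mathbb R^2$ and $\operatorname{vis}(S)=p$, then some rectangle $R$ of area $24|S|$ has $\operatorname{vis}(R)\ge2^{-20}p^3$.*

**Proof** Scale so that $|S|=1$. The set $\mathcal V=\{(u,z):[u,u+z]\subset S\}$ of free segments has measure $p$. Define
$$F(x,z)=\int_0^1\mathbf 1_{\mathcal V}(x-tz,z)\,dt\le1.$$
Then $\iint F=p$. If $F(x,z)>0$, then $x\in S$ and one of $x\pm z/2$ is in $S$. So for each $x$, the function $F(x,\cdot)$ vanishes off a set of area at most 8. By Cauchy–Schwarz,
$$\iiint F(x,z)F(x,z')\,dz\,dz'\,dx\ge p^2.\tag{7}$$

Put $D=|\det(z,z')|$ and $\tau=p^2/256$. Given $z$, the vectors $z'$ with $|z'|\le|z|$ and $D\le\tau$ lie in a rectangle of area $4\tau$. By symmetry, the part of (7) with $D\le\tau$ is at most $2\cdot8\cdot4\tau=p^2/4$.

For fixed $z,z'$ with $D>0$, the linear map $(x,t,t')\mapsto(x-tz,\,x-t'z')$ has Jacobian $D$. So the rest of (7) is the integral of $1/D$ over the pairs of intersecting segments in $\mathcal V^2$ with $D>\tau$. Those with $D>4$ contribute at most $p^2/4$. It follows that the intersecting pairs with $\tau<D\le4$ have measure at least $\tau p^2/2=p^4/512$.

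Half of this measure has $|z'|\le|z|$. Since $\mathcal V$ has measure $p$, some segment $(u,z)$ has a set of such partners of measure at least $p^3/1024$. Every partner meets $[u,u+z]$, has length at most $|z|$, and extends at most $4/|z|$ perpendicular to $z$. So all partners lie in one rectangle $R$ with sides $3|z|$ and $8/|z|$. Hence $\operatorname{vis}(R)\ge p^3/(1024\cdot24^2)\ge2^{-20}p^3$. ∎

Together, the last two results give a counterpart of the theorem of [2] for polygons with holes.

**Theorem 6** *Let $S\subset\mathbb R^2$ have at most $c$ walls and $\operatorname{vis}(S)\ge p>0$. For every $0<\varepsilon<1$, there is an $\varepsilon$-clear rectangle of area at least*
$$\frac{\kappa\,\varepsilon^2p^6}{\ln^2(2c/p)}\,|S|,$$
*where $\kappa$ is absolute.*

**Proof** Map the rectangle of Lemma 5 affinely onto the unit square. This preserves $\operatorname{vis}$ and the number of walls. Apply Theorem 4 with $b=2^{-20}p^3$, and map the clear square back. ∎

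A clear rectangle produces a dense cluster of samples, which a random graph does not have. This gives the converse of Theorem 3. It holds for environments of any shape, even when the observer is shown no coordinates.

**Theorem 7** *Let $S$ be a random planar environment that always has at most $c$ walls. If $G_N(S,S)$ is within $1/2$ of $G(N,\mu)$, and $N$ is large enough in terms of $\mu$, then*
$$c\ge\exp\!\big(\kappa\sqrt{N/\ln N}\big),$$
*where $\kappa$ depends only on $\mu$.*

**Proof** Put $k=1+\lceil8(1-\mu)^{-2}\ln N\rceil$. Call a graph on $N$ vertices *typical* if its edge density is at least $\mu/2$ and no $k$ of its vertices span density $(1+\mu)/2$ or more. By Hoeffding's inequality, a given $k$-set of $G(N,\mu)$ spans such a density with probability at most
$$\exp\!\big(-(1-\mu)^2k(k-1)/4\big)\le N^{-2k}.$$
So for large $N$, $G(N,\mu)$ is typical with probability at least $0.9$. Hence there is a fixed environment $S$ with at most $c$ walls for which $G_N(S,S)$ is typical with probability at least $0.4$. Markov's inequality gives $\operatorname{vis}(S)\ge\mu/5$.

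Apply Theorem 6 with $\varepsilon=(1-\mu)/20$ to obtain a rectangle $P$. Since $|P\cap S|^2\ge(1-\varepsilon)|P|^2$, a sample lands in $P$ with probability $m\ge\kappa/\ln^2(2c)$. Two uniform points of $P\cap S$ fail to see each other with probability at most $\varepsilon$.

Suppose that $mN\ge2k$. By Chebyshev's inequality, at least $k$ samples land in $P$, except with probability $2/k$. Given that they do, the first $k$ are independent and uniform in $P\cap S$. By Markov's inequality, they span density at least $1-10\varepsilon=(1+\mu)/2$, except with probability $0.1$. The graph is then typical with probability at most $0.1+2/k<0.4$, a contradiction.

Thus $\kappa N/\ln^2(2c)<2k$, which gives the theorem. ∎

### 4.3 Range of Scales

The model $\mathcal M_r$ makes no reference to length, so it predicts the same graph when the samples are drawn from a small part of the workspace. The next theorem determines the cost of this feature. Its upper bound uses one fixed environment, with no averaging over a class.

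**Theorem 8** *Fix $d\ge2$, $N\ge2$, $\mu$, and $0<\varepsilon<\frac12\min(\mu,1-\mu)$. Let $c(\delta)$ be the least number of walls of an environment $S\subset\mathbb R^d$ such that $G_N(S,q)$ is within $\varepsilon$ of $G(N,\mu)$ for every cube $q\subset[0,1]^d$ of side at least $\delta$. Then, as $\delta\to0$,*
$$c(\delta)=2^{\Theta(1/\delta)}.$$
*For $d=2$, the upper bound is achieved by a room.*

**Proof** (Lower bound) Every cube $q$ in the statement has $|\operatorname{vis}(q)-\mu|\le\varepsilon$. So $\operatorname{vis}([0,1]^d)\ge\mu/2$, and no such cube is $\frac{1-\mu}2$-clear. Theorem 4 gives $\delta\ge\kappa\mu(1-\mu)/\ln(4c(\delta)/\mu)$.

(Upper bound) We first find one good filter. For a graph $H$ on $N$ labelled vertices, let $\pi_H$ be its probability under $G(N,\mu)$. With $B$ random as before, let $X_H=\Pr[H_N(B)=H\mid B]$. Then $\mathbf EX_H^2$ is the probability that both halves of a sample of $2N$ points induce $H$.

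Put $\tau=8N^4/\Lambda$. Applying (3) to $2N$ points gives
$$|\mathbf EX_H-\pi_H|\le\tau,\qquad|\mathbf EX_H^2-\pi_H^2|\le\tau.$$
Therefore $\mathbf E(X_H-\pi_H)^2\le3\tau$, and $\mathbf E\sum_H|X_H-\pi_H|\le2^{N^2}\sqrt{3\tau}$. For some $\Lambda$ depending only on $N$ and $\varepsilon$, there is thus a fixed $B$ with $H_N(B)$ within $\varepsilon/2$ of $G(N,\mu)$.

Apply Lemma 2 to this $B$ with $\gamma=\varepsilon/N^2$. The resulting room $S$ has $2^{O(1/\delta)}$ corners. In every square $q$ of side at least $\delta$, the graph $G_N(S,q)$ is within $\binom N2\gamma\le\varepsilon/2$ of $H_N(B)$.

For $d>2$, use $S\times(0,1)^{d-2}$. This adds only $2(d-2)$ walls, and visibility almost surely depends only on the first two coordinates. ∎

## 5 Application to Learning

We now return to **Adapt**. Let $A_t$ be the probability, given the first $t$ tasks, that **Fast** fails on the next one. Under $\mathcal M_r$ with $\sigma=1$ and $\lambda=2$, Theorem 6 of [5] states that
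$$\mathbf EA_t\le\frac1{\alpha(t+1)},\qquad\text{where }\alpha=1-(1-\mu)^2.\tag{8}$$

The following theorem reproduces this behavior among actual obstacles. Call $h$ *map-free* if it depends only on the coordinates of the markers and goals and on earlier answers of $\mathsf{fast}$. Trying the nearest marker first is an example.

**Theorem 9** *For every $n\ge1$ and $0<\varepsilon\le1/2$, there are a random room and a complete planner $\mathsf{slow}$ with the following property. Let the home configuration and the goals be independent and uniform in the room, and let* **Adapt** *store the waypoints returned by $\mathsf{slow}$, including the goal. For every map-free $h$, the answers received by* **Fast** *during the first $n+1$ tasks are within $\varepsilon$ of those under $\mathcal M_r$ with $\sigma=1$ and $\lambda=2$. In particular, for $0\le t\le n$,*
$$\frac{1-\alpha}{1+\alpha t}-\varepsilon\le\mathbf EA_t\le\frac1{1+\alpha t}+\varepsilon,\tag{9}$$
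*where the expectation includes the choice of room.*

**Proof** Put $T=\lceil\mu^{-2}\ln(2(n+1)/\varepsilon)\rceil$. The planner $\mathsf{slow}(v,w)$ tries up to $T$ fresh uniform free configurations $x$. It returns the path $v,x,w$ as soon as $\mathsf{fast}(v,x)=\mathsf{fast}(x,w)=1$. If no trial works, it falls back on an exact planner.

Take the room from Theorem 3 with $N=1+(n+1)(T+1)$ and error $\varepsilon/2$. Draw all $N$ configurations in advance. Until a fallback occurs, the run is a function of these configurations and their graph. At a cost of $\varepsilon/2$, we may replace them by uniform points of the square and an independent $G(N,\mu)$.

Every test concerns a pair not tested before, so the answers are now independent coin flips. A fallback has probability at most $(n+1)(1-\mu^2)^T\le\varepsilon/2$. With unlimited trials in place of the fallback, the run is exactly an instance of $\mathcal M_r$. This proves the first assertion.

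It remains to prove (9) in that instance, without the error terms. There $A_0=1-\mu$. Also $A_{t+1}=(1-\alpha)A_t$ with probability $A_t$, and $A_{t+1}=A_t$ otherwise. This is the approximate counter of Morris [15], and its usual identity gives
$$\mathbf E(1/A_t)=\frac1{1-\mu}+\frac{\alpha t}{1-\alpha}\le\frac{1+\alpha t}{1-\alpha}.$$
Jensen's inequality yields the lower bound. For the upper bound, $y_t=\mathbf EA_t$ satisfies $y_{t+1}=y_t-\alpha\mathbf EA_t^2\le y_t-\alpha y_t^2$. Hence $1/y_{t+1}\ge1/y_t+\alpha$, and $y_t\le1/(1+\alpha t)$. ∎

Take $t=n\to\infty$ and $\varepsilon=n^{-2}$, so that the room depends on $n$. The ratio of the lower bound in (9) to Chen's bound (8) then tends to $1-\alpha$, which is arbitrarily close to 1 for small $\mu$. Thus the rate and leading constant of (8) are approached by planar rooms with uniform goals, and no map-free ordering improves them there.

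## 6 Conclusion

For a point robot with a straight-line local planner and uniform samples, Chen's randomized model can be realized to any accuracy on any finite number of samples. The required complexity is enormous. Imitating it on $N$ samples in the plane takes $\exp(N^{\Theta(1)})$ corners. Imitating it on a fixed number of samples at all scales down to $\delta$ takes $2^{\Theta(1/\delta)}$ walls in every dimension $d\ge2$. The obstruction is that substantial long-range visibility forces a nearly clear region whose size decreases only polylogarithmically with the number of walls.

We have not determined the power of $N$, which our bounds place between $1/2$ and $7$. Our lower bounds concern the independence assumption itself. They do not exclude simpler environments whose learning curves happen to match the model, and they do not cover other local planners or goal distributions.

## References

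[1] Alpert, H., Koch, C., Laison, J.D., "Obstacle numbers of graphs," *Discrete Comput. Geom.*, vol. 44, 2010.

[2] Balko, M., Jelínek, V., Valtr, P., Walczak, B., "On the Beer index of convexity and its variants," *Discrete Comput. Geom.*, vol. 57, pp. 179–214, 2017.

[3] Cabello, S., Cibulka, J., Kynčl, J., Saumell, M., Valtr, P., "Peeling potatoes near-optimally in near-linear time," arXiv:1406.1368, 2014.

[4] Chang, A., McDonald, A., Taylor, K., "Prescribed projections and efficient coverings by curves in the plane," arXiv:2310.08776, 2023.

[5] Chen, P.C., "Adaptive path planning: Algorithm and analysis," *Proc. of IEEE Int. Conf. on Robotics and Automation*, 1995. The algorithm first appeared in [7].

[6] Christ, M., "Quasiextremals for a Radon-like transform," arXiv preprint, 2011.

[7] Chen, P.C., "Improving path planning with learning," *Machine Learning: Proc. of the Ninth Int. Conf.*, pp. 55–61, 1992.

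[8] Córdoba, A., "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[9] Davies, R.O., "On accessibility of plane sets and differentiation of functions of two real variables," *Proc. Cambridge Philos. Soc.*, vol. 48, 1952.

[10] Falconer, K.J., "Sets with prescribed projections and Nikodym sets," *Proc. London Math. Soc.*, vol. 53, 1986.

[11] Hsu, D., Latombe, J.-C., Motwani, R., "Path planning in expansive configuration spaces," *Int. J. Comput. Geom. Appl.*, vol. 9, 1999.

[12] Kavraki, L.E., Latombe, J.-C., Motwani, R., Raghavan, P., "Randomized query processing in robot path planning," *J. Comput. Syst. Sci.*, vol. 57, 1998.

[13] Keich, U., "On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$," *Bull. London Math. Soc.*, vol. 31, 1999.

[14] Mattila, P., "Orthogonal projections, Riesz capacities, and Minkowski content," *Indiana Univ. Math. J.*, vol. 39, 1990.

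[15] Morris, R., "Counting large numbers of events in small registers," *Commun. ACM*, vol. 21, 1978.

[16] Santaló, L.A., *Integral Geometry and Geometric Probability*, Addison-Wesley, 1976.

[17] Sawyer, E., "Families of plane curves having translates in a set of measure zero," *Mathematika*, vol. 34, 1987.

[18] Tsao, M., Solovey, K., Pavone, M., "Sample complexity of probabilistic roadmaps via $\epsilon$-nets," arXiv:1909.06363, 2019.

[19] Werner, P., Amice, A., Marcucci, T., Rus, D., Tedrake, R., "Approximating robot configuration spaces with few convex sets using clique covers of visibility graphs," arXiv:2310.02875, 2023.
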